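# Upper and lower classes, uniformly in bandwidth, for the integrated squared deviation of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{n,h}$ be a kernel estimator, with bandwidth $h$, of a square integrable density $f$ on $\mathbb R^d$, and let $T_n(h)$ be $\|f_{n,h}-\mathrm Ef_{n,h}\|_2^2$ standardized to mean zero and variance one. For kernels satisfying a Lipschitz condition under dilations, a series test decides whether $T_n(h)$ crosses a given boundary, of order at least $\sqrt{\log\log n}$, infinitely often as $h$ ranges over prescribed sets. The bandwidths must tend to zero, satisfy $n^2h^d\ge(\log\log n)^{64}$, and not return too often to the scales at which $f$ is highly concentrated. For monotone $h_n^d\asymp n^{-\delta}$, $0<\delta<2$, this gives the Kolmogorov–Erdős test for every square integrable $f$. For the supremum over a polynomial range of bandwidths it gives a different test, and a law of the iterated logarithm with constant $\sqrt2$, provided that $\int f^2\log\log f<\infty$. The factor $\log\log f$ cannot be replaced by one of smaller order. The theorem of Giné and Mason is also shown to hold, under their conditions on kernel and bandwidth, for every square integrable density.

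*Keywords:* integrated squared deviation; kernel density estimator; law of the iterated logarithm; uniform in bandwidth; upper and lower classes

## 1. Introduction

Asymptotic normality of the integrated squared deviation of a kernel density estimator goes back to Bickel and Rosenblatt (1973) and Hall (1984), but much less is known about its almost sure fluctuations. The basic result is the law of the iterated logarithm (LIL) of Giné and Mason (2004), which Lu (2012) carried over to wavelet estimators of bounded densities. Both are first-order results on the real line, for one bandwidth sequence that is held constant on long blocks of sample sizes. The uniform in bandwidth laws of Einmahl and Mason (2005) and Giné and Mason (2007) concern the size of a norm of the deviation, not its fluctuation about the mean. There are also LILs for Poisson U-statistics with a fixed kernel (Adamczak and Kutek 2024) and, under a different coupling of the samples, for sparse geometric functionals (Sakihara and Tsunoda 2026). Here we let the bandwidth vary and determine the exact upper and lower classes.

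Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. Our standing assumption is
$$\|f\|_2<\infty,\qquad \|K\|_1+\|K\|_2<\infty,\qquad \int K=1. \tag{1.1}$$
The function $L(x):=\int K(w+x)K(w)\,dw$ is then even, continuous, bounded and integrable. In the main theorem we also require
$$\|L(a\,\cdot)-L\|_1+\|L(a\,\cdot)-L\|_\infty=O(a-1)\qquad\text{as }a\searrow1. \tag{1.2}$$
This holds for kernels in the Schwartz class. It also holds for bounded, compactly supported kernels of bounded variation, since $L$ is then Lipschitz with compact support.

We shall refer to two conditions on a bandwidth sequence. The first is
$$h_n\searrow0,\qquad h_n^d\asymp n^{-\delta}\quad\text{for some }\delta\in(0,2). \tag{1.3}$$
The second is that, for some increasing sequence with $\lambda_{i+1}/\lambda_i\to1$ and $\log\log\lambda_i\sim\log i$,
$$h_n\text{ is constant on each }[\lambda_i,\lambda_{i+1}). \tag{1.4}$$
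We read $\log\log u$ as $1$ for $u<e^e$. Set $\sigma^2:=2\|f\|_2^2\|L\|_2^2$ and
$$f_{n,h}(t):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),$$
$$J_n(h):=\|f_{n,h}-\mathrm Ef_{n,h}\|_2^2-\mathrm E\|f_{n,h}-\mathrm Ef_{n,h}\|_2^2,\qquad T_n(h):=\frac{J_n(h)}{\sqrt{\operatorname{var}J_n(h)}}.$$
Giné and Mason (2004) proved that
$$\limsup_{n\to\infty}\pm\frac{nh_n^{d/2}J_n(h_n)}{\sqrt{2\sigma^2\log\log n}}=1\quad\text{a.s.} \tag{1.5}$$
when $d=1$, $f\in L_p$ for some $p>2$, $K$ is of bounded variation, (1.3) holds with $\delta<1/3$, and (1.4) holds. They asked whether $f\in L_2$ is enough.

To describe our main result, consider possibly empty sets
$$\mathcal H_n\subset\{h:\ n^{-2}(\log\log n)^{64}\le h^d\le b_n\},\quad n\ge e^3,\qquad\text{where }b_n\to0. \tag{1.6}$$
Let $\mathcal E:=\{(n,h):h\in\mathcal H_n\}$, and identify $(n,h)$ with the point $(t,s)=(\log n,\log(1/h))$. For integers $k\ge3$ and $j$, call $[k,k+1)\times[j,j+1)$ the *square* in *column* $k$ and *row* $j$. Put $\ell_k:=\lceil\sqrt{\log k}\,\rceil$ and cut this square into $\ell_k^3$ *boxes*, with $t$-side $\ell_k^{-2}$ and $s$-side $\ell_k^{-1}$.

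Given a boundary $\phi(n,h)\ge c_0\sqrt{\log\log n}$ on $\mathcal E$, let $\phi_Q$ be its infimum over $\mathcal E\cap Q$. Let $\Psi$ be the standard normal tail. Theorem 5.1 says that $\pm T_n(h)$ crosses $\phi$ for finitely or infinitely many $n$ according as
$$\sum_{\text{boxes }Q\text{ meeting }\mathcal E}\Psi(\phi_Q) \tag{1.7}$$
converges or diverges. Besides (1.1), (1.2) and (1.6), it assumes condition (3.4), which limits the time spent by $\mathcal E$ at scales where $f$ is highly concentrated. No monotonicity of the sets or of the boundary is needed.

Three consequences follow, all under (1.1) and (1.2). In the first two, $\phi_n$ is positive and non-decreasing.

First, under (1.3), $\pm T_n(h_n)>\phi_n$ infinitely often (i.o.) a.s. if and only if the series
$$\sum_n n^{-1}\phi_n e^{-\phi_n^2/2} \tag{1.8}$$
diverges. This is the classical Kolmogorov–Erdős test (Erdős 1942; Feller 1943). It refines (1.5), and needs neither (1.4) nor any further condition on $f$.

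Second, let $\mathcal H_n=\{h:n^{-\delta_2}\le h^d\le n^{-\delta_1}\}$ with $0<\delta_1<\delta_2<2$, and suppose that $\int f^2\log\log f<\infty$. The test for $\sup_{h\in\mathcal H_n}\pm T_n(h)$ is then given by
$$\sum_n n^{-1}(\log n)\,\phi_n^2e^{-\phi_n^2/2}. \tag{1.9}$$
In particular,
$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H_n}\pm\frac{nh^{d/2}J_n(h)}{\sqrt{2\sigma^2\log\log n}}=\sqrt2\quad\text{a.s.} \tag{1.10}$$

Third, if $\int f^2(\log\log f)^3<\infty$, we find the value of the lim sup in (1.5) for every deterministic sequence in this polynomial range. It can be any number in $[1,\sqrt2]$.

The proof starts, as in Giné and Mason (2004), from the degenerate U-statistic in $J_n$ and the inequality of Giné *et al.* (2000). The Komlós–Major–Tusnády approximation, which forced $d=1$ and $\delta<1/3$ there, is not used. Instead we interpolate the martingale of Hall (1984) by a continuous one and show that its bracket is concentrated. This gives one- and two-point tail estimates that are accurate to a constant factor. They are available outside a set of scales which, by Hardy's inequality, is very thin.

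Several devices are borrowed. Brownian embedding as a route to integral tests is due to Strassen (1967), and multivariate martingale embeddings are used by Eldan *et al.* (2020). Stopping a martingale and completing its covariance by a Gaussian increment appears, for instance, in Belloni and Oliveira (2018). The choice of boxes follows Pickands (1969). Tests of a similar form were obtained by Khoshnevisan *et al.* (2006) for dynamical random walks and by Chan and Lai (2006) for multi-indexed sums.

Section 2 contains the covariance computations. Section 3 disposes of the diagonal term and the exceptional scales, and Section 4 gives the moderate deviation estimates. The main theorem and its corollaries are proved in Section 5. In Section 6 we answer the question of Giné and Mason without assuming (1.2), and discuss the necessity of our hypotheses.

The letters $c,C$ denote positive constants that may depend on $f$, $K$, $d$ and the constants in the hypotheses. For a random variable $Y$ we write $\|Y\|_{(p)}:=(\mathrm E|Y|^p)^{1/p}$.

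## 2. Variance and covariance computations

Let $\mathcal G$ be the space of even Borel functions with $\|g\|_*:=\max(\|g\|_1,\sup|g|)<\infty$. For $g\in\mathcal G$ put $g_h:=h^{-d/2}g(\cdot/h)$ and
$$\pi g_h(x,y):=g_h(x-y)-g_h*f(x)-g_h*f(y)+\int g_hq. \tag{2.1}$$
Here $q$ is the density of $X_1-X_2$. It is continuous, and $q\le q(0)=\|f\|_2^2$. The kernel $\pi g_h$ is canonical, that is, its mean in either variable is zero.

For functions of two variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm HS}$ are the $L_2$ inner product and norm for the law of $(X_1,X_2)$, and $\|\cdot\|_{\rm op}$ is the norm of the integral operator on $L_2(f\,dx)$.

With $f^*$ the decreasing rearrangement of $f$, we measure the concentration of $f$ at scale $h$ by
$$\omega(h):=h^{-d/2}\sup\Big\{\int uf:\ 0\le u\le1,\ \int u\le h^d\Big\}=h^{-d/2}\int_0^{h^d}f^*. \tag{2.2}$$
Let $\omega_j:=\sup\{\omega(e^{-s}):j\le s\le j+1\}$.

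**Lemma 2.1.** *We have $\omega(h)\le\|f\|_2$ and $\sum_j\omega_j^2<\infty$. If $\int f^2(\log\log f)^\gamma<\infty$ for some $\gamma>0$, then $\omega_j=o((\log j)^{-\gamma/2})$ as $j\to\infty$.*

*Proof.* The first bound is Cauchy–Schwarz. By Hardy's inequality,
$$\int_0^\infty\omega^2(h)\frac{dh}h=\frac1d\int_0^\infty\Big(\frac1u\int_0^uf^*\Big)^2du\le\frac4d\|f\|_2^2.$$
Since $h^{d/2}\omega(h)$ increases and $h^{-d/2}\omega(h)$ decreases, $\omega$ varies by a factor of at most $e^{d/2}$ within a row. Hence $\sum\omega_j^2<\infty$. The last assertion follows from $\omega(h)\le h^{d/4}+\|f1\{f>h^{-d/4}\}\|_2$. □

**Lemma 2.2.** *Let $\|g\|_*,\|\tilde g\|_*\le1$, $H=\pi g_h$ and $\tilde H=\pi\tilde g_{\tilde h}$. Then*
$$\|H\|_{\rm HS}\le C,\qquad\|H\|_{\rm op}\le\omega(h),\qquad\sup|H|+\sup_x\mathrm EH^2(x,X)\le Ch^{-d/2}, \tag{2.3}$$
$$\Big|\langle H,\tilde H\rangle-\int g_h\tilde g_{\tilde h}\,q\Big|\le Ch^{d/2}. \tag{2.4}$$
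*Moreover, uniformly for $g,\tilde g$ in a bounded subset of $\mathcal G$ that is compact in $L_2$,*
$$\lim_{h\to0}\langle\pi g_h,\pi\tilde g_h\rangle=\|f\|_2^2\int g\tilde g. \tag{2.5}$$

*Proof.* The operator $H$ is the compression of the operator with kernel $g_h(x-y)$ to the centred functions. So $\|H\|_{\rm HS}^2\le\int g_h^2q\le\|f\|_2^2$, and Schur's test gives $\|H\|_{\rm op}\le\sup(|g_h|*f)\le\omega(h)$. Also $|H|\le4h^{-d/2}$ and $\mathrm E|H(x,X)|\le4\omega(h)$. This proves (2.3).

Next,
$$\langle H,\tilde H\rangle=\int g_h\tilde g_{\tilde h}q-2\int(g_h*f)(\tilde g_{\tilde h}*f)f+\int g_hq\int\tilde g_{\tilde h}q.$$
Since $\int|g_h|q\le\|f\|_2^2h^{d/2}$ and $|\tilde g_{\tilde h}*f|\le\|f\|_2$, (2.4) follows. Finally, $\int g_h\tilde g_hq=\int g(x)\tilde g(x)q(hx)\,dx$. Multiplication by $q(h\,\cdot)$ converges boundedly and strongly on $L_2$ to multiplication by $q(0)$, hence uniformly on compact sets. □

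In particular $v(h):=\|\pi L_h\|_{\rm HS}\to\sigma/\sqrt2$. For $s\ge s_0$, with $s_0>0$ sufficiently large, we may therefore define the unit vectors
$$F_s:=\pi L_h/v(h),\qquad h=e^{-s}.$$

**Proposition 2.3.** *For $s,\tilde s\ge s_0$,*
$$|\langle F_s,F_{\tilde s}\rangle|\le Ce^{-|s-\tilde s|/2}. \tag{2.6}$$
*If (1.2) holds, there are kernels $\dot F_u$, each of the form $\pi g_{e^{-u}}$ with $\|g\|_*\le C$, such that*
$$F_{\tilde s}-F_s=\int_s^{\tilde s}\dot F_u\,du\ \text{ pointwise},\qquad\langle F_u,\dot F_u\rangle=0, \tag{2.7}$$
*and moreover*
$$1-\langle F_s,F_{\tilde s}\rangle\ge c\min(1,|s-\tilde s|^2). \tag{2.8}$$

*Proof.* For $h\le\tilde h\le1$ we have $\int|L_hL_{\tilde h}|\le\|L\|_*^2(h/\tilde h)^{d/2}$. Thus (2.6) follows from (2.4).

Under (1.2), $s\mapsto L(e^sx)$ is Lipschitz, uniformly in $x$. Let $\dot L(x)$ be its derivative at $s=0$ if this exists, and zero otherwise. Then $\dot L$ is bounded and even, and it is integrable by Fatou's lemma. With $\Lambda:=\dot L+(d/2)L\in\mathcal G$,
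$$L_{e^{-\tilde s}}-L_{e^{-s}}=\int_s^{\tilde s}\Lambda_{e^{-u}}\,du \tag{2.9}$$
everywhere. Applying $\pi$ and the quotient rule gives (2.7), with
$$\dot F_u=\big(\pi\Lambda_h-\langle\pi\Lambda_h,F_u\rangle F_u\big)/v(h),\qquad h=e^{-u}.$$

By (2.6), it suffices to prove (2.8) for $u=\tilde s-s\in(0,R]$, with $R$ fixed. Put $g^{u}:=(L_{e^{-u}}-L)/u$ and $g^0:=\Lambda$. By (2.9), $u\mapsto g^u$ is bounded in $\mathcal G$ and continuous in $L_2$ on $[0,R]$. With $h=e^{-s}$,
$$2-2\langle F_s,F_{\tilde s}\rangle\ge\operatorname{dist}^2(F_{\tilde s},\mathbb RF_s)\ge cu^2\operatorname{dist}^2(\pi g^u_h,\mathbb R\,\pi L_h).$$
By (2.5), the last distance converges, uniformly in $u$, to $\|f\|_2\operatorname{dist}_{L_2}(g^u,\mathbb RL)$.

This limit is continuous in $u$, so it remains to see that it does not vanish. If it did, $L_a$ would be a multiple of $L$ for some $a<1$; when $u=0$ this follows by solving the linear equation (2.9). The multiple is $\pm1$ because $\|L_a\|_2=\|L\|_2$. It is also $a^{-d/2}$, because $L$ is continuous and $L(0)>0$. This is a contradiction. □

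## 3. Reducing the problem: the diagonal and the exceptional scales

Write $U_{m,n}(H):=\sum_{m<i<j\le n}H(X_i,X_j)$ and $U_n:=U_{0,n}$. For $h=e^{-s}$, $s\ge s_0$, set
$$Z_n(h):=\binom n2^{-1/2}U_n(F_s).$$
This variable has mean zero and variance one. The next lemma allows us to work with it in place of $T_n(h)$.

**Lemma 3.1.** *We have $T_n(h)=a_n(h)(Z_n(h)+R_n(h))$, where $1-C/n\le a_n(h)\le1$ and, almost surely, $\sup_{h\le e^{-s_0}}|R_n(h)|\le n^{-1/3}$ for all large $n$. Also, $n^2h^d\operatorname{var}J_n(h)\to\sigma^2$ as $n\to\infty$ and $h\to0$.*

*Proof.* Expanding the square gives $\|f_{n,h}-\mathrm Ef_{n,h}\|_2^2=n^{-2}h^{-d/2}\sum_{i,j\le n}\pi L_h(X_i,X_j)$. The term $L_h(0)$ on the diagonal is not random. Hence
$$n^2h^{d/2}J_n(h)=2v(h)\binom n2^{1/2}(Z_n(h)+R_n(h)),$$
where
$$R_n(h):=-\frac1{v(h)}\binom n2^{-1/2}\int L_h\sum_{i\le n}\Xi_i,\qquad\Xi_i:=f(X_i-\cdot)-\mathrm Ef(X-\cdot).$$
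The $\Xi_i$ are bounded, centred and i.i.d. in $L_2$. So $\mathrm E\|\sum_{i\le n}\Xi_i\|_2^2\le Cn$, and the bounded differences inequality gives $\|\sum_{i\le n}\Xi_i\|_2=O(\sqrt{n\log n})$ a.s. As $\|L_h\|_2=\|L\|_2$, the bound on $R_n$ follows, and also $\mathrm ER_n^2(h)\le C/n$. Since $Z_n$ and $R_n$ are uncorrelated, the remaining assertions hold with $a_n=(1+\mathrm ER_n^2)^{-1/2}$. □

We use the inequality of Giné *et al.* (2000) in the following form. It results from integrating the tail bound quoted as Theorem 3.1 in Giné and Mason (2004).

**Theorem 3.2.** *Let $G$ be bounded and canonical, with $\mathrm EG^2(x,X)\le b$ and $\mathrm EG^2(X,x)\le b$ for all $x$. If $|w_{ij}|\le1/N$ and $p\ge2$, then, with a universal constant,*
$$\Big\|\sum_{i\ne j\le N}w_{ij}G(X_i,X_j)\Big\|_{(p)}\le C\Big(p^{1/2}\|G\|_{\rm HS}+p\|G\|_{\rm op}+p^{3/2}\sqrt{\frac bN}+p^2\frac{\sup|G|}N\Big). \tag{3.1}$$

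Say that $S$ is *of type* $(\varepsilon,\theta)$ if
$$S=n^{-1}U_{m,n}(\pi g_h),\qquad\|g\|_*\le A,\qquad\omega(h)\le\varepsilon,\qquad(nh^{d/2})^{-1}\le\theta\le1.$$
Here $A$ is a fixed constant, taken as large as the context requires, on which $c$ and $C$ may depend. By (2.3) and (3.1), such a variable satisfies
$$\|S\|_{(p)}\le C\big(p^{1/2}+p\,\omega(h)+p^2\theta^{1/2}\big)\le Cp^2. \tag{3.2}$$

Now let the sets $\mathcal H_n$ satisfy (1.6). From here on, only squares and boxes that meet $\mathcal E$ are considered. For large $k$, column $k$ has at most $3k$ such squares, they lie in $\{s\ge s_0\}$, and on their closures
$$(nh^{d/2})^{-1}\le C\ell_k^{-64}. \tag{3.3}$$
Call the square $(k,j)$ *ordinary* if $\omega_j\le\ell_k^{-3}$, and *exceptional* otherwise. The condition announced in the Introduction is
$$\sum_{(k,j)\text{ exceptional}}\ell_k^{-r}<\infty\qquad\text{for some }r\ge2. \tag{3.4}$$

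If $h^d\asymp n^{-\delta}$ on $\mathcal E$, then (3.4) holds for every $f\in L_2$. Indeed, each row then contains a bounded number of squares, so for $r=6$ the sum is at most $C\sum_j\omega_j^2$.

**Lemma 3.3.** *Assume (1.6) and (3.4). Let $g\in\mathcal G$ be continuous and satisfy (1.2) in place of $L$. Almost surely, the supremum of $n^{-1}|U_n(\pi g_h)|$ over the exceptional squares of column $k$ is $o(\ell_k)$.*

*Proof.* Formula (2.9) holds for $g$, with its own $\Lambda\in\mathcal G$. On row $j$, therefore,
$$|U_n(\pi g_h)|\le|U_n(\pi g_{e^{-j}})|+\int_j^{j+1}|U_n(\pi\Lambda_{e^{-u}})|\,du.$$
The U-statistics on the right are martingales in $n$. By the inequalities of Doob and Minkowski, together with (3.2) and (3.3), the supremum of $n^{-1}|U_n(\pi g_h)|$ over a square has $r$th moment at most $C$. It exceeds $\gamma\ell_k$ with probability at most $C(\gamma\ell_k)^{-r}$. Apply the Borel–Cantelli lemma for each $\gamma>0$. □

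## 4. Moderate deviations

Throughout this section $S=n^{-1}U_{m,n}(H)$ and $\tilde S=\tilde n^{-1}U_{\tilde m,\tilde n}(\tilde H)$ are of type $(\varepsilon,\theta)$, and $N:=\max(n,\tilde n)$. The two variables may coincide, and their bandwidths may differ.

### 4.1. A continuous martingale and its bracket

Since only distributions matter here, we may take $X_j=\psi(W_j-W_{j-1})$, where $\psi$ is a Borel map and $W$ is a Brownian motion with filtration $(\mathcal F_t)$. Then
$$M_t:=\mathrm E(S\mid\mathcal F_t),\qquad\tilde M_t:=\mathrm E(\tilde S\mid\mathcal F_t)$$
are bounded continuous martingales starting at zero. The increment $D_j:=M_j-M_{j-1}$ equals $n^{-1}\sum_{m<i<j}H(X_i,X_j)$ for $j\le n$, and vanishes for $j>n$. Define $\tilde D_j$ similarly. Write $\mathrm E_j$ for conditional expectation given $\mathcal F_j$, and let $V:=\sum_{j\le N}\mathrm E_{j-1}(D_j\tilde D_j)$.

**Lemma 4.1.** *For $p\ge2$,*
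$$\|[M,\tilde M]_N-V\|_{(p)}\le Cp^7\theta^{1/4}, \tag{4.1}$$
$$\|V-\mathrm ES\tilde S\|_{(p)}\le C\big(p^{1/2}\varepsilon+p\varepsilon^2+p^2\theta^{1/2}\big). \tag{4.2}$$

*Proof.* We use three standard inequalities.

- For $r\ge2$, the $L_r$ norms of a martingale and of the square root of its quadratic variation differ by a factor of at most $r$ (Burkholder 1988).
- For $Y_j\ge0$ and $r\ge1$, $\|\sum\mathrm E_{j-1}Y_j\|_{(r)}\le r\|\sum Y_j\|_{(r)}$ (Garsia 1973).
- For independent centred $\xi_i$ and $r\ge2$, Rosenthal's inequality gives $\mathrm E|\sum\xi_i|^r\le(Cr)^r\{(\sum\mathrm E\xi_i^2)^{r/2}+\sum\mathrm E|\xi_i|^r\}$ (de la Peña and Giné 1999, Section 1.5).

Given $X_j$, the summands of $D_j$ are independent, centred and bounded by $C\theta$. Their total variance is at most $a(X_j)$, where $a(y):=n^{-1}\mathrm EH^2(X,y)$. By (2.3), $a\le C\theta$ and $\mathrm Ea(X)\le C/n$. Hence
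$$\sum_j\mathrm E|D_j|^{2p}\le(Cp)^{2p}\theta^{p-1}.$$
Let $\tau_j$, $\tilde\tau_j$ and $\Delta_j$ be the increments of $[M]$, $[\tilde M]$ and $[M,\tilde M]$ over $[j-1,j]$. Burkholder's inequality and (3.2) give
$$\|\max_j\tau_j\|_{(p)}\le4p^2\Big(\sum_j\mathrm E|D_j|^{2p}\Big)^{1/p}\le Cp^4\theta^{1/2},\qquad\|[\tilde M]_N\|_{(p)}\le4p^2\|\tilde S\|_{(2p)}^2\le Cp^6.$$
As $\Delta_j^2\le\tau_j\tilde\tau_j$, it follows that $\|\sum\Delta_j^2\|_{(p/2)}\le Cp^{10}\theta^{1/2}$. Now $[M,\tilde M]_N-V=\sum(\Delta_j-\mathrm E_{j-1}\Delta_j)$. By the first two inequalities above, its $L_p$ norm is at most $Cp^{3/2}\|\sum\Delta_j^2\|_{(p/2)}^{1/2}$. This proves (4.1).

For (4.2), note that $\mathrm EV=\mathrm ES\tilde S$ and
$$V=\sum_{i,j\le N}w_{ij}G(X_i,X_j),\qquad G(x,y):=\mathrm EH(x,X)\tilde H(y,X),$$
with $0\le w_{ij}\le\min(n,\tilde n)/(n\tilde n)=1/N$. The function $G$ is canonical, and it is the kernel of the product of the operators $H$ and $\tilde H$. By (2.3), $\|G\|_{\rm HS}\le C\varepsilon$ and $\|G\|_{\rm op}\le C\varepsilon^2$. By (2.3) and Cauchy–Schwarz, $|G|$, $\mathrm EG^2(x,X)$ and $\mathrm EG^2(X,x)$ are all at most $CN\theta$. So (3.1) bounds the off-diagonal part as required.

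The diagonal terms are independent and bounded by $C\theta$. Their variances sum to at most $C\theta$, since $\mathrm E|G(X,X)|\le C$. By Bernstein's inequality their centred sum has $L_p$ norm at most $C(\sqrt{p\theta}+p\theta)$. □

### 4.2. Comparison with Gaussian tails

The normal hazard rate on $(-\infty,x]$ is at most $x+1$ when $x\ge0$. Thus
$$\Psi(x-u)\le e^{(x+1)u}\Psi(x),\qquad x,u\ge0. \tag{4.3}$$
In particular, moving a level of order $\ell$ by $O(1/\ell)$ changes $\Psi$ by a bounded factor.

**Proposition 4.2.** *Let $\ell$ be sufficiently large, $\theta\le A\ell^{-64}$, and $\ell/A\le x,\tilde x\le4\ell$.*

(a) *If $\varepsilon\le1/\ell$ and $\mathrm ES^2\le1+A\ell^{-2}$, then*
$$\mathrm E(S-x)_+\le C\ell^{-1}e^{C\ell^3\varepsilon}\Psi(x). \tag{4.4}$$

(b) *If $\varepsilon\le\ell^{-3}$, $\mathrm ES^2=\mathrm E\tilde S^2=1$ and $\rho:=\mathrm ES\tilde S$, then*
$$\Pr\{S>x\}\ge c\Psi(x), \tag{4.5}$$
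$$\Pr\{S>x,\tilde S>\tilde x\}\le C(\Psi(x)+\Psi(\tilde x))e^{-c\ell^2(1-\rho)}, \tag{4.6}$$
$$\Pr\{S>x,\tilde S>\tilde x\}\le C\Psi(x)\Psi(\tilde x)\qquad\text{if }|\rho|\le\ell^{-2}. \tag{4.7}$$

*Proof.* Let $\Sigma$ be the covariance matrix of $(S,\tilde S)$, and let $\Theta_t$ be the bracket matrix of $\mathbf M:=(M,\tilde M)$. Lemma 4.1 with $p=40\ell^2$ and Markov's inequality show that, for $\eta:=C(\ell\varepsilon+\ell^{-2})$, the event $\Omega_0:=\{\|\Theta_N-\Sigma\|\le\eta\}$ satisfies
$$\Pr(\Omega_0^c)\le e^{-40\ell^2}.$$

Put $\Gamma:=\Sigma+2\eta I$. Let $\tau$ be the minimum of $N$ and the first time at which $\Gamma-\Theta_t$ is singular. With $\xi$ an independent standard normal vector, set
$$(Y,\tilde Y):=\mathbf M_\tau+(\Gamma-\Theta_\tau)^{1/2}\xi.$$
The local martingale $\exp(iu\cdot\mathbf M_t+\frac12u\cdot\Theta_tu)$, stopped at $\tau$, is bounded and so has mean one. Integrating out $\xi$ shows that $(Y,\tilde Y)$ is exactly $N(0,\Gamma)$. On $\Omega_0$ we have $\tau=N$, and, given $\mathcal F_N$, the vector $(Y-S,\tilde Y-\tilde S)$ is centred with variances at most $3\eta$.

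In case (a), Jensen's inequality and Cauchy–Schwarz give
$$\mathrm E(S-x)_+\le\mathrm E(Y-x)_++Ce^{-20\ell^2}.$$
Here $\operatorname{var}Y\le w^2:=1+C\eta\le C$, so $\mathrm E(Y-x)_+\le w^2x^{-1}\Psi(x/w)$. Since $x-x/w\le C\ell\eta$, (4.3) yields (4.4).

In case (b), $\eta\le C\ell^{-2}$. By the Dambis–Dubins–Schwarz theorem (Revuz and Yor 1999, Chapter V), $S=B([M]_N)$ for a Brownian motion $B$. Therefore
$$\Pr\{S>x\}\ge\Pr\{B(1-\eta)>x+\sqrt\eta\}\,\Pr\Big\{\min_{t\le2\eta}B(t)>-\sqrt\eta\Big\}-e^{-40\ell^2}.$$
The second factor is a positive absolute constant, and (4.5) follows from (4.3).

Chebyshev's inequality, applied conditionally on $\mathcal F_N$, gives
$$\Pr\{S>x,\tilde S>\tilde x\}\le2\Pr\{Y>x-4\sqrt\eta,\ \tilde Y>\tilde x-4\sqrt\eta\}+e^{-40\ell^2}.$$
The probability on the right is at most $P:=\Pr\{\zeta>y,\tilde\zeta>\tilde y\}$, where $y=x-C/\ell$, $\tilde y=\tilde x-C/\ell$, and $\zeta,\tilde\zeta$ are standard normal with correlation $\varrho=\rho/(1+2\eta)$.

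Suppose that $y\le\tilde y$. Since $\Psi(z)e^{z^2/2}$ decreases,
$$P\le\Pr\{\zeta+\tilde\zeta>2y\}\le\Psi(y)e^{-y^2(1-\varrho)/4}.$$
As $1-\varrho\ge(1-\rho)/2$, this proves (4.6). If $|\rho|\le\ell^{-2}$, the density of $(\zeta,\tilde\zeta)$ is at most $C$ times that of two independent $N(0,1+\ell^{-2})$ variables. Together with (4.3), this proves (4.7). In each case the additive error is absorbed because $\Psi(4\ell)\ge e^{-9\ell^2}$. □

## 5. The upper and lower classes of the integrated squared deviation

We can now prove the main result.

**Theorem 5.1.** *Assume (1.1) and (1.2), and let the sets $\mathcal H_n$ satisfy (1.6) and (3.4). Let $\phi$ be a real function on $\mathcal E$ with $\phi(n,h)\ge c_0\sqrt{\log\log n}$ for some $c_0>0$. Then, for either choice of sign,*
$$\Pr\big\{\text{for infinitely many }n,\ \pm T_n(h)>\phi(n,h)\text{ for some }h\in\mathcal H_n\big\}=\begin{cases}0&\text{if }\sum_Q\Psi(\phi_Q)<\infty,\\[2pt]1&\text{if }\sum_Q\Psi(\phi_Q)=\infty.\end{cases}$$

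*Proof.* The event is measurable: $T_n$ is continuous in $h$, so the graph of $\phi(n,\cdot)$ can be replaced by a countable dense subset. We treat the plus sign; for the minus sign, replace $F_s$ by $-F_s$. Finitely many columns may be ignored. Below, $k$ is the column of $Q$. Observe that
$$\sum_Q\Psi(3\ell_k)\le C\sum_kk\ell_k^3k^{-9/2}<\infty. \tag{5.1}$$

(i) *The lower class.* Suppose that the series diverges. Discard the boxes with $\phi_Q>3\ell_k$ and those in exceptional squares. The series still diverges, by (5.1), (3.4) and the bound $\ell_k^3\Psi(c\ell_k)\le C\ell_k^{-r}$.

Index a box by the integers $(k,a,b)$ for which its lower left corner is $(k+a\ell_k^{-2},b\ell_k^{-1})$. Keep one of the eight parity classes of $(k,a,b)$ on which the series diverges. Points of retained boxes in different columns have $|t-\tilde t|\ge1$. Within a column,
$$|t-\tilde t|\ge\frac{|a-\tilde a|}{2\ell_k^2},\qquad|s-\tilde s|\ge\frac{|b-\tilde b|}{2\ell_k}. \tag{5.2}$$

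In each retained box choose $(n,h)=(n_Q,h_Q)\in\mathcal E\cap Q$ with $\phi(n,h)\le\phi_Q+1/\ell_k$. With $s=\log(1/h)$ and $m_k:=\lfloor e^kk^{-4}\rfloor$, put
$$S_Q:=\binom{n-m_k}2^{-1/2}U_{m_k,n}(F_s). \tag{5.3}$$
By orthogonality of the summands,
$$\mathrm E(S_Q-Z_n(h))^2=2-2\binom{n-m_k}2^{1/2}\binom n2^{-1/2}\le Ck^{-4}. \tag{5.4}$$
As $\sum_kk\ell_k^5k^{-4}<\infty$, almost surely $|S_Q-Z_{n_Q}(h_Q)|\le1/\ell_k$ for all but finitely many $Q$. In view of Lemma 3.1, it suffices to show that almost surely infinitely many of the events
$$A_Q:=\{S_Q>\phi_Q+3/\ell_k\}$$
occur.

Let $p_Q:=\Psi(\phi_Q)$. The variable $S_Q$ has variance one and is of type $(\ell_k^{-3},C\ell_k^{-64})$, so $\Pr(A_Q)\ge cp_Q$ by (4.5). For two retained boxes, counting the common pairs of indices gives
$$\rho:=\mathrm ES_QS_{\tilde Q}=\beta\langle F_s,F_{\tilde s}\rangle,\qquad0\le\beta\le\frac{\min(n,\tilde n)}{\max(n,\tilde n)}=e^{-|t-\tilde t|}.$$
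Hence, by Proposition 2.3,
$$|\rho|\le Ce^{-|t-\tilde t|-|s-\tilde s|/2},\qquad1-\rho\ge c\min(1,|t-\tilde t|+|s-\tilde s|^2). \tag{5.5}$$

Let $k\le\tilde k$. If $\tilde k\ge2k$, then $m_{\tilde k}\ge n_Q$ and the two events are independent. Taking $\tilde S=S$ in (4.6) shows that $\Pr(A_Q)\le Cp_Q$, so $\Pr(A_Q\cap A_{\tilde Q})\le Cp_Qp_{\tilde Q}$.

If $\tilde k<2k$, then $\ell_{\tilde k}\le\ell_k+1$, and Proposition 4.2(b) applies with $\ell=\ell_k$. When $|t-\tilde t|+|s-\tilde s|\ge\ell$, (5.5) gives $|\rho|\le\ell^{-2}$, and (4.7) again yields the bound $Cp_Qp_{\tilde Q}$.

For the remaining pairs, including $Q=\tilde Q$, we use (4.6). A given $Q$ belongs to at most $C\ell_k^5$ of them. By (5.2) and (5.5), the sum of $e^{-c\ell^2(1-\rho)}$ over these pairs is at most
$$\sum_{a,b\in\mathbb Z}e^{-c(|a|+b^2)}+C\ell_k^5e^{-c\ell_k^2}\le C.$$

Consequently, over any finite family of retained boxes,
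$$\sum_{Q,\tilde Q}\Pr(A_Q\cap A_{\tilde Q})\le C\Big(\sum_Qp_Q\Big)^2+C\sum_Qp_Q.$$
The lemma of Kochen and Stone (1964) gives $\Pr\{A_Q\text{ i.o.}\}>0$. Since $m_k\to\infty$, this is a tail event, and its probability is one.

(ii) *Blocking in sample size and bandwidth.* The next lemma shows that, in an ordinary square, the supremum over a box has the same tail bound as a single value.

**Lemma 5.2.** *Let $Q$ be a box in the square $(k,j)$, with $k$ large, $\ell=\ell_k$ and $\omega_j\le1/\ell$. Under (1.2), for $c\ell\le x\le3\ell$,*
$$\Pr\Big\{\sup_{(n,h)\in Q}Z_n(h)>x\Big\}\le Ce^{C\ell^3\omega_j}\Psi(x).$$
*If $h$ is held fixed in the supremum, (1.2) is not needed.*

*Proof.* Let $[s_1,s_1+1/\ell)$ be the $s$-side of $Q$, and let $N$ be the largest sample size in $Q$. Write $\mathcal U(H):=\binom N2^{-1/2}U_N(H)$. All sample sizes in $Q$ satisfy $\binom n2\ge(1-C\ell^{-2})\binom N2$. Also, $\sup_sU_n(F_s)$ is a submartingale in $n$. Doob's inequality therefore bounds the probability by
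$$\ell\,\mathrm E\Big(\sup_s\mathcal U(F_s)-y\Big)_+,\qquad y:=x-C/\ell.$$
For fixed $h$, (4.4) and (4.3) finish the proof.

In general, (2.7) gives
$$\sup_s\mathcal U(F_s)\le\ell\int_{s_1}^{s_1+1/\ell}\max_\pm\,\mathcal U(F_{s_1}\pm\ell^{-1}\dot F_u)\,du.$$
By Jensen's inequality it is enough to bound $\ell\,\mathrm E(S-y)_+$ for $S=\mathcal U(F_{s_1}\pm\ell^{-1}\dot F_u)$, uniformly in $u$. This variable is of type $(\omega_j,C\ell^{-64})$. Since $\langle F_u,\dot F_u\rangle=0$,
$$\mathrm ES^2=1\pm2\ell^{-1}\langle F_{s_1}-F_u,\dot F_u\rangle+\ell^{-2}\|\dot F_u\|_{\rm HS}^2\le1+C\ell^{-2}.$$
Again (4.4) and (4.3) apply. □

(iii) *The upper class.* Suppose that the series converges, and let $x_Q:=\min(\phi_Q,3\ell_k)-1/\ell_k$. By Lemma 5.2, (4.3) and (5.1), the probabilities $\Pr\{\sup_QZ_n(h)>x_Q\}$ are summable over the boxes of ordinary squares. On exceptional squares, $|Z_n(h)|=o(\ell_k)$ a.s. by Lemma 3.3. So almost surely $\sup_QZ_n(h)\le x_Q$ for all but finitely many $Q$. By Lemma 3.1, $\sup_QT_n(h)\le\phi_Q$ for all but finitely many $Q$. The theorem is proved. □

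**Corollary 5.3.** *Assume (1.1) and (1.2), and let $\phi_n$ be positive and non-decreasing.*

(a) *Under (1.3), $\Pr\{\pm T_n(h_n)>\phi_n\text{ i.o.}\}$ is $0$ or $1$ according as (1.8) converges or diverges. In particular, (1.5) holds.*

(b) *Let $\mathcal H_n=\{h:n^{-\delta_2}\le h^d\le n^{-\delta_1}\}$, $0<\delta_1<\delta_2<2$, and suppose that $\int f^2\log\log f<\infty$. Then $\Pr\{\sup_{h\in\mathcal H_n}\pm T_n(h)>\phi_n\text{ i.o.}\}$ is $0$ or $1$ according as (1.9) converges or diverges. In particular, (1.10) holds.*

*Proof.* Let $\alpha=0$ in case (a) and $\alpha=1$ in case (b). The series in question is
$$\Sigma(\phi):=\sum_nn^{-1}(\log n)^\alpha\phi_n^{1+\alpha}e^{-\phi_n^2/2}.$$
Put $u_n:=\sqrt{(2\alpha+1)\log\log n}$ and $w_n:=3\sqrt{\log\log n}$. Suppose first that $u_n\le\phi_n\le w_n$.

In case (a), (3.4) holds, as noted in Section 3. By monotonicity of $h_n$, the set $\mathcal E$ meets between $\ell_k^2$ and $\ell_k^2+C\ell_k$ boxes of column $k$.

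In case (b), $j\asymp k$ on $\mathcal E$, so $\ell_k\omega_j\to0$ by Lemma 2.1. The same lemma shows that column $k$ has at most $C\ell_k^6$ exceptional squares. By Lemma 5.2, the probability that $\pm Z_n(h)$ exceeds $\sqrt{(5/2)\log k}$ on one of them is at most $k^{-5/4+o(1)}$. These squares thus produce only finitely many crossings and may be deleted from $\mathcal E$. What remains satisfies (3.4) and meets $\asymp k\ell_k^3$ boxes of column $k$.

In both cases $\phi_{\lceil e^k\rceil}\le\phi_Q\le\phi_{\lceil e^{k+1}\rceil}$. So (1.7) converges if and only if $\sum_kk^\alpha\ell_k^{2+\alpha}\Psi(\phi_{\lceil e^k\rceil})$ does. Since $\Psi(x)\asymp x^{-1}e^{-x^2/2}$, this is equivalent to $\Sigma(\phi)<\infty$, and Theorem 5.1 gives the result.

For general $\phi$, let $\psi_n:=\min(\max(\phi_n,u_n),w_n)$. Note that $\Sigma(w)<\infty$. If $\phi_n<u_n$ infinitely often, then $\Sigma(\phi)=\Sigma(\psi)=\infty$: for such $n$, the terms with index between $\sqrt n$ and $n$ add up to at least $c\sqrt{\log n}$. Otherwise $\psi_n=\min(\phi_n,w_n)$ eventually, and $\Sigma(\phi)$ and $\Sigma(\psi)$ converge together.

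If they converge, then $\psi_n\le\phi_n$ eventually, and $\phi_n$ is crossed only finitely often. If they diverge, $\psi_n$ is crossed infinitely often while $w_n$ is not. At all late crossings we then have $\psi_n<w_n$, and hence $\psi_n\ge\phi_n$.

The two LILs follow on taking $\phi_n=\sqrt{c\log\log n}$ and using the variance limit in Lemma 3.1. □

For example, in cases (a) and (b) respectively, almost surely,
$$\limsup_{n\to\infty}\frac{T_n^2(h_n)-2\log\log n}{\log\log\log n}=3,\qquad\limsup_{n\to\infty}\frac{\sup_{h\in\mathcal H_n}T_n^2(h)-4\log\log n}{\log\log\log n}=4.$$
These refinements use the exact variance in $T_n$, since (1.1) gives no rate for its convergence.

**Corollary 5.4.** *Assume (1.1), (1.2) and $\int f^2(\log\log f)^3<\infty$. Let the sets $\mathcal H_n$ be eventually non-empty and satisfy (1.6) with $b_n=O(n^{-\delta})$ for some $\delta>0$. Let $N_k$ be the number of squares in columns up to $k$ that meet $\mathcal E$. Then*
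$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H_n}\pm\frac{nh^{d/2}J_n(h)}{\sqrt{2\sigma^2\log\log n}}=\sqrt\kappa\quad\text{a.s.},\qquad\kappa:=\limsup_{k\to\infty}\frac{\log N_k}{\log k}\in[1,2].$$

*Proof.* By Lemma 2.1, only finitely many squares are exceptional. For $\phi=\sqrt{2\gamma\log\log n}$, the series (1.7) is $\sum_k(N_k-N_{k-1})k^{-\gamma+o(1)}$. It converges for $\gamma>\kappa$ and diverges for $0<\gamma<\kappa$. □

Under these hypotheses a single sequence satisfies (1.5) if and only if $\kappa=1$. This is so for every monotone sequence, since then $N_k=O(k)$. A sequence that visits $\asymp k^{\kappa-1}$ rows in column $k$ realizes any prescribed $\kappa\in[1,2]$.

## 6. Remarks on the hypotheses

### 6.1. Bandwidths that are constant on blocks

Under (1.4), the first-order law does not require (1.2). Each part of the next proposition contains the theorem of Giné and Mason (2004), and part (b) answers their question.

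**Proposition 6.1.** *Assume (1.1), (1.3) and (1.4). Then (1.5) holds in each of the following cases:*

(a) *$\int f^2\log\log f<\infty$;*

(b) *$d=1$, $K$ is of bounded variation, and $\delta\le1$.*

*Proof.* Condition (3.4) holds. In part (i) of the proof of Theorem 5.1, (1.2) is needed only for pairs of boxes in the same column. We may therefore apply that part to the points $(n,h_n)$ with $n=\lceil e^k\rceil$ and to $\phi=\sqrt{2\gamma\log\log n}$, $\gamma<1$. This gives the lower bound.

For the upper bound, cut the $t$-sides of the boxes at the points $\log\lambda_i$. The columns up to $k$ produce $k^{1+o(1)}$ pieces, and $h_n$ is constant on each. Fix $1<\gamma<2$. By the fixed-bandwidth case of Lemma 5.2, $|Z_n(h_n)|$ exceeds $\sqrt{2\gamma\log k}$ on a piece with probability at most $k^{-\gamma+o(1)}$. This holds in ordinary squares, and in case (a) it holds in all squares by Lemma 2.1. These probabilities are summable, which proves (a). For (b), it remains to show that $Z_n(h_n)=o(\ell_k)$ a.s. on exceptional squares.

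Let $\chi(x):=e^{-|x|}/2$. As $K$ is of bounded variation, the distribution $\mu:=L-L''$ is a finite even signed measure, and $L=\chi*\mu$. Given $0<\epsilon<1$, choose $R$ with $|\mu|([-R,R]^c)\le\epsilon$. The function $\chi*(1_{[-R,R]}\mu)$ is Lipschitz with derivative $O(e^{-|x|})$. It satisfies (1.2), so Lemma 3.3 disposes of it. We are left with $g:=\chi*(1_{[-R,R]^c}\mu)$.

Fix an exceptional square $(k,j)$, and put $N:=\lfloor e^{k+1}\rfloor$ and $b:=e^{-j-1}$. For $b\le h\le eb$, the function
$$\frac{1+b^2\xi^2}{1+h^2\xi^2}=\frac{b^2}{h^2}+\frac{1-b^2/h^2}{1+h^2\xi^2}$$
is the Fourier transform of a probability measure. Hence $g_h=\chi_b*\mu_h$ with $|\mu_h|(\mathbb R)\le2\epsilon$.

Let $\nu_m:=\sum_{i\le m}(\delta_{X_i}-f\,dx)$ and $Y_m:=N^{-1/2}\|\chi_b*\nu_m\|_4$. Apply Section 4.1 to $S=\tilde S=N^{-1}U_N(\pi g_h)$. Simultaneously for all these $h$,
$$V\le N^{-2}\sum_{m<N}\int(g_h*\nu_m)^2f\le4\epsilon^2\|f\|_2\,\frac1N\sum_{m<N}Y_m^2. \tag{6.1}$$
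The fourth moment formula for independent sums gives $\mathrm EY_m^4\le C(1+1/(Nb))$, which is bounded because $\delta\le1$.

We use Talagrand's inequality (see Massart 2000). If $Y$ is the norm of a sum of independent centred vectors bounded by $U$, with weak variance at most $\varsigma^2$, it states that
$$\Pr\{Y>C(\mathrm EY+\varsigma\sqrt z+Uz)\}\le e^{-z},\qquad z>0.$$
For $Y_m$ we have $U^4\le C/(N^2b)\le C/N$. If $\|u\|_{4/3}\le1$, Young's inequality gives $\|\chi_b*u\|_\infty\le b^{-1/4}$ and $\|\chi_b*u\|_2\le b^{1/4}$. By (2.2), $\int(\chi_b*u)^2f\le\omega(b)$, so we can take $\varsigma^2=\omega_j$. Thus, for some $C_1$,
$$\mathrm E(Y_m-C_1)_+^4\le C(\omega_j^2+1/N).$$
By the inequalities of Jensen and Markov,
$$\Pr\Big\{\frac1N\sum_{m<N}Y_m^2>2C_1^2+2\Big\}\le C(\omega_j^2+1/N). \tag{6.2}$$
This is summable over the squares, since each row and column contains a bounded number of them.

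Off the event in (6.2), (6.1) gives $V\le(C_2^2-1)\epsilon^2$, with $C_2$ independent of $\epsilon$. For each $h$ and large $k$, (4.1) gives $\Pr\{[M]_N>V+\epsilon^2\}\le k^{-4}$. The exponential inequality for continuous martingales gives
$$\Pr\Big\{\sup_t|M_t|>3C_2\epsilon\ell_k,\ [M]_N\le C_2^2\epsilon^2\Big\}\le2k^{-9/2}.$$
By (1.4), at most $k^2$ distinct bandwidths occur in column $k$. The Borel–Cantelli lemma now shows that, on exceptional squares, $\limsup|Z_n(h_n)|/\ell_k\le C\epsilon$ a.s. Let $\epsilon\to0$. □

### 6.2. Conditions that cannot be omitted

The exponent $64$ in (1.6) is not claimed to be optimal, but some power of $\log\log n$ is needed. If $K\ge0$ and $f$ is bounded, then $\pi L_h\ge-Ch^{d/2}$ by (2.1), and so $Z_n(h)\ge-Cnh^{d/2}$. Thus (1.5) fails for the minus sign when $n^2h_n^d=o(\log\log n)$. In particular, the range $\delta<2$ in Corollary 5.3(a) cannot be extended.

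Our last result shows that bounded variation cannot replace (1.2) once (1.4) is dropped, and that the integrability condition in Corollary 5.3(b) is of the right order.

**Proposition 6.2.** (a) *Let $d=1$, $f=1_{[0,1]}$ and $h_n=n^{-\delta}$, $0<\delta<2$. There is a kernel of bounded variation satisfying (1.1) for which $\limsup_n|T_n(h_n)|/\sqrt{\log\log n}=\infty$ a.s.*

(b) *Let $K$ satisfy (1.1), let $\mathcal H_n$ be as in Corollary 5.3(b), and let $w\ge1$ be non-decreasing with $w(u)=o(\log\log u)$. There is a density with $\int f^2w(f)<\infty$ for which $\limsup_n\sup_{h\in\mathcal H_n}|T_n(h)|/\sqrt{\log\log n}=\infty$ a.s.*

*Proof.* (a) Write $\mathcal A_n(g):=U_n(\pi g_{h_n})/(n\sqrt{\log\log n})$, and let $L^K$ be the function $L$ associated with $K$. Suppose that there is no such kernel. By the Hewitt–Savage law and Lemma 3.1, $\sup_n|\mathcal A_n(L^K)|<\infty$ a.s. for every kernel of bounded variation satisfying (1.1).

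Let $K_0:=1_{[0,1]}$ and $L^0:=L^{K_0}$. Let $\mathcal B$ be the Banach space of integrable functions of bounded variation with integral zero. The maps
$$K_1\mapsto\mathcal A_n(L^{K_0+K_1}-L^{K_0-K_1})$$
are linear on $\mathcal B$, continuous in probability, and a.s. bounded in $n$. By Banach's principle (Garsia 1970, Chapter 1), the supremum of their absolute values is bounded in probability, uniformly on bounded subsets of $\mathcal B$. Taking $K_1=K_0(\cdot-R)-K_0$ shows that $\sup_n|\mathcal A_n(g^R)|$ is bounded in probability uniformly in $R$, where
$$g^R:=L^0(\cdot-R)+L^0(\cdot+R).$$

For large $N$, put $R:=h_N^{-1/2}$, $\ell:=\log\log N$ and $n_i:=N+\lfloor iNe^{-\ell^2}\rfloor$, $1\le i\le e^{\ell^2}$. Since $e^{\ell^2}=N^{o(1)}$, we have $h_{n_i}/h_{n_{i+1}}>(R+1)/(R-1)$. The functions $g^R_{h_{n_i}}$ therefore have disjoint supports.

By (2.4), the variables $n_i^{-1}U_{n_i}(\pi g^R_{h_{n_i}})$ have variances bounded away from zero and correlations $O(h_N^{1/2})$. Also $\omega(h)\le h^{1/2}$. So Proposition 4.2(b) applies to their standardized versions with $x=\ell$. As $e^{\ell^2}\Psi(\ell)\to\infty$, the second moment inequality shows that one of these exceeds $\ell$ with probability at least $c$. Hence
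$$\Pr\Big\{\sup_n|\mathcal A_n(g^R)|>c\sqrt{\log\log N}\Big\}\ge c,$$
which is a contradiction.

(b) Choose $r>0$ with $L\ge L(0)/2$ on $\{|x|\le2r\}$. For a sequence $s_i\nearrow\infty$, put $a_i:=e^{-s_i}$ and $\varepsilon_i:=i/\sqrt{\log s_i}$. Let $f=\varepsilon_ia_i^{-d/2}$ on disjoint balls $B_i$ of radius $ra_i$, and spread the remaining mass uniformly over a disjoint unit cube. If $s_i$ grows fast enough, the balls have total mass at most $1/2$, and
$$\int f^2w(f)\le C+C\sum_i\varepsilon_i^2w(a_i^{-d/2})<\infty,\qquad\omega(a_i)\le\Big(\frac{a_i}{a_{i-1}}\Big)^{d/2}+C\Big(\sum_{l\ge i}\varepsilon_l^2\Big)^{1/2}\le C\varepsilon_i.$$

Fix a large $i$. Let $h=a_i$ and $p:=\lfloor\gamma\log s_i\rfloor$, where $\gamma>0$ will be chosen below. For $ds_i/\delta_2\le k\le ds_i/\delta_1-1$ and $n=\lceil e^k\rceil$, we have $h\in\mathcal H_n$. Let $S_k$ be the variable (5.3) for this pair, and put $N:=n-m_k$. Since $\sqrt p\,\varepsilon_i\to\infty$, (3.2) gives $\|S_k\|_{(2p)}\le Cp\varepsilon_i$.

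For a matching lower bound, put $P:=\Pr\{X\in B_i\}\asymp\varepsilon_ih^{d/2}$ and $u_l:=(1_{B_i}(X_l)-P)/\sqrt{P(1-P)}$. With sums over $m_k<l\le n$, the conditional expectation of $S_k$ given the $u_l$ is
$$\frac\beta2\binom N2^{-1/2}\Big[\Big(\sum u_l\Big)^2-\sum u_l^2\Big],$$
where
$$\beta=\frac{\mathrm E[L_h(X_1-X_2)u_1u_2]}{v(h)}\ge cP\Big(\frac{L(0)}2h^{-d/2}-C\Big)\ge c\varepsilon_i.$$
All moments of $u_l$ are non-negative, so
$$\mathrm E\Big(\sum u_l\Big)^{2p}\ge\binom Np(2p)!\,2^{-p}\ge(cNp)^p.$$
Since $NP/p\to\infty$, Bernstein's inequality gives $\|\sum u_l^2\|_{(p)}\le2N$. By Jensen's inequality, $\|S_k\|_{(p)}\ge cp\varepsilon_i$.

For large $i$, the constants in the two moment bounds do not depend on $\gamma$. The Paley–Zygmund inequality for $|S_k|^p$ yields, if $\gamma$ is small enough,
$$\Pr\{|S_k|\ge cp\varepsilon_i/2\}\ge\tfrac14(c/C)^{2p}\ge s_i^{-1/2}.$$
Among the admissible $k$ we can choose at least $s_i^{3/4}$ for which the index sets $(m_k,\lceil e^k\rceil]$ are disjoint. By independence and (5.4), outside an event of probability at most $\exp(-s_i^{1/4})+Cs_i^{-3}$, one of them satisfies
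$$|Z_n(h)|\ge cp\varepsilon_i/2-1\ge c\gamma\,i\sqrt{\log\log n}.$$
The Borel–Cantelli lemma and Lemma 3.1 complete the proof. □
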